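# Exponential Tracking MPC for Quadcopters with Saturated Rotors, Including Time-Optimal Laps of Agile Vehicles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability proofs for quadcopter tracking usually require the reference to keep a margin from the actuator limits, whereas time-optimal planning uses that margin up. We study references without margin for the nonlinear rigid-body model with a separate limit on each rotor, linear drag and no aerodynamic torques. A bounded reference is locally exponentially trackable exactly when no limit of its time shifts carries a certain bounded costate. In that case a quadratic-programming MPC with fast sampling and a long horizon tracks it and respects the rotor limits at all times. Our main result is that time-optimal laps are trackable, whatever their saturation pattern, if the inertia is small enough. It assumes isotropic drag, fixed gates not all on one vertical line, and a body-rate limit proportional to the inverse square root of the inertia. We also prove that every bounded reference with body rates below an explicit threshold is trackable, and we give explicit tests for fast laps. An untrackable wobbling hover shows that, for axisymmetric vehicles, the threshold has the optimal order in the inertia.

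## I. INTRODUCTION

A quadcopter in time-optimal flight has little thrust to spare. Foehn, Romero and Scaramuzza [1] therefore plan below the true thrust limit in order to retain controllability. Romero et al. [2] point out that a slight deviation from a trajectory at the actuation limit may end in a crash, and they replace trajectory tracking by contouring control. Qin et al. [3] report that the error of standard model predictive control (MPC) grows as the planned thrust approaches the limit.

Formal guarantees also rest on a margin. Andriën et al. [4] and Izadi et al. [5] obtain almost global tracking with a cascade of an outer-loop MPC and an attitude controller; see [6] for a related semi-global design. The coupled constraints of [5] use the available thrust better than decoupled ones, but the admissible corrections still shrink to zero with the thrust margin. The torque in [4], [5] is unconstrained, although thrust and torque come from the same four rotors. The nonlinear tracking MPC of [7] likewise takes references from the interior of the constraint set.

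This paper asks whether the margin is needed when each rotor has its own limits. The attitude then cannot be split off, since every attitude correction may cost thrust. For the model of Section III we prove the following.

1. A bounded reference is locally exponentially trackable if and only if no limit of it carries an *obstruction*, a bounded solution of a three-dimensional linear equation with sign conditions. One MPC design covers all trackable references (Theorem 1).
2. Every bounded reference with body rates below an explicit threshold is trackable, even if rotors reach both limits (Theorem 2).
3. Periodic references pass explicit tests. For the racing vehicle of [1] with body rates up to 15 rad/s, it suffices that no rotor is switched off and that the root-mean-square (RMS) horizontal speed exceeds 4.7 m/s (Theorem 3).
4. With isotropic drag and gates not all on one vertical line, all rate-limited time-optimal and nearly time-optimal laps of a sufficiently agile vehicle are trackable (Theorem 4).
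5. Some bounded references are not trackable (Proposition 2).

Theorem 1 adapts classical ideas. Adjoint tests for controllability with one-sided inputs are due to Brammer [8] and to Schmitendorf and Barmish [9], and Smirnov [10] developed stabilization by a conic first approximation. We also use a weak observability inequality in the spirit of [11] and the horizon estimate for MPC without terminal conditions from [12]. These results do not say which quadcopter flights pass the test. That question is our main subject, and we know of no earlier stability proof for time-optimal flight under individual rotor limits. The key observation is that an obstruction ties the attitude costate to the horizontal velocity, so that fast flight helps to exclude it.

## II. PRELIMINARIES

We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for its unit ball, $e_3=(0,0,1)^\top$, $S(a)b=a\times b$ and $x^+=\max(x,0)$. The horizontal part of $a\in\mathbb R^3$ is $a_{\rm h}$.

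For a bounded function $F$ on $[0,\infty)$, $\langle F\rangle$ denotes the limit of $t_j^{-1}\int_0^{t_j}F\,dt$. In each proof, $t_j\to\infty$ is chosen so that the finitely many means used there exist. The derivative of a bounded Lipschitz function has mean zero.

Two standard facts are used repeatedly. The derivative of a Lipschitz function vanishes almost everywhere (a.e.) on each level set. If the uniformly bounded coefficients of linear differential equations converge weakly-$*$ and the initial values converge, then the solutions converge locally uniformly.

## III. DYNAMICS AND PROBLEM FORMULATION

In North-East-Down coordinates, with $z_G=e_3$ and $z_B=Re_3$, the dynamics are

$$
\begin{aligned}
\dot p&=v, & \dot v&=gz_G-Tz_B-Dv,\\
\dot R&=RS(\omega), & J\dot\omega&=\tau-\omega\times J\omega .
\end{aligned}\tag{1}
$$

Here $J=J^\top\succ0$, and $D\succeq0$ is diagonal. The inputs are the mass-normalized rotor thrusts:

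$$
T=\sum_{i=1}^4u_i,\qquad \tau=\sum_{i=1}^4u_ib_i,\qquad u\in U=[0,T_{\max}/4]^4, \tag{2}
$$

where $T_{\max}>g$ and, for some $\beta_1,\beta_2,\beta_3>0$,

$$
\begin{aligned}
b_1&=(\beta_1,-\beta_2,\beta_3)^\top,& b_2&=(\beta_1,\beta_2,-\beta_3)^\top,\\
b_3&=(-\beta_1,\beta_2,\beta_3)^\top,& b_4&=(-\beta_1,-\beta_2,-\beta_3)^\top .
\end{aligned}
$$

This is the model of [5] with rotor limits added and with the aerodynamic and rotor-gyroscopic torques removed. For $D=dI$ it is the planning model of [1] with zero minimum thrust.

The thrust vector $f=Tz_B$ and the variable $s=v+Dp$ satisfy

$$
\dot s=gz_G-f. \tag{3}
$$

Put $r=g/T_{\max}$, $\hat J=\operatorname{tr}(J)I-2J$ and $|\mu|_b=\max_k\beta_k|\mu_k|$. The agility of the vehicle is measured by the length

$$
\Lambda=\max(\|J\|,\|\hat J\|)\,\big(\beta_1^{-2}+\beta_2^{-2}+\beta_3^{-2}\big)^{1/2}.
$$

For all $\mu,\omega\in\mathbb R^3$,

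$$
|J\mu|\le\Lambda|\mu|_b,\qquad |\hat J(\omega\times\mu)|\le\Lambda|\omega||\mu|_b,\qquad |\mu\cdot(\omega\times J\omega)|\le\tfrac12\Lambda|\omega|^2|\mu|_b. \tag{4}
$$

The last bound follows on replacing $J$ by $J-\frac12\|J\|I$.

A *bounded reference* is a solution $(\bar p,\bar v,\bar R,\bar\omega,\bar u)$ of (1)–(2) on $[0,\infty)$ with measurable input and bounded state. No distance from the boundary of $U$ is required. A *limit* of it is any limit of its shifts by times $t_j\ge0$, locally uniformly for the state and weakly-$*$ for the input. Every sequence of shifts has a convergent subsequence. Limits are again bounded references, because (1) is affine in $u$ and $U$ is convex. The limits of a periodic reference are its shifts.

Near the reference, write $R=\bar R\exp S(\xi)$ and $e=(p-\bar p,\ v-\bar v,\ \xi,\ J(\omega-\bar\omega))$. The reference is *trackable* if there are $\rho_0,C,\alpha>0$ such that, for every $t_0\ge0$ and $|e(t_0)|\le\rho_0$, some input with values in $U$ achieves

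$$
|e(t)|+|u(t)-\bar u(t)|\le C\exp(-\alpha(t-t_0))\,|e(t_0)|,\qquad t\ge t_0. \tag{5}
$$

**Problem 1.** Determine which bounded references are trackable, and find a feedback law that achieves (5) for them.

## IV. METHODOLOGY

### A. Linearization and obstructions

Uniformly in $t$, for $|e|\le1$,

$$
\dot e=A(t)e+B(t)(u-\bar u)+O\big(|e|^2+|e||u-\bar u|\big), \tag{6}
$$

where $A$ is bounded and $B$ is bounded and Lipschitz. For a solution of $\dot\lambda=-A^\top\lambda$, define

$$
\Gamma(t,\lambda)=\max_{u\in U}\lambda^\top B(t)(u-\bar u(t))\ \ge0 .
$$

The condition $\Gamma=0$ is Pontryagin's maximum condition. It says that no admissible correction moves the error in the direction $\lambda$. We omit the bars when only one trajectory is involved.

**Definition 1.** An *obstruction* along a bounded reference is a nonzero triple $(c,\Pi,\mu)$, with $c\in\{0,z_G,-z_G\}$ and bounded functions $\Pi,\mu:[0,\infty)\to\mathbb R^3$, such that

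$$
\dot\Pi=c\times f,\qquad \frac{d}{dt}(RJ\mu)=-\Pi+R\hat J(\omega\times\mu), \tag{7}
$$

and, with $\varphi_i=c\cdot z_B+b_i\cdot\mu$, a.e.

$$
\varphi_i>0\ \Rightarrow\ u_i=T_{\max}/4,\qquad \varphi_i<0\ \Rightarrow\ u_i=0. \tag{8}
$$

By (3), the first equation in (7) integrates to

$$
\Pi+c\times s=\text{constant}. \tag{9}
$$

**Lemma 1.** *Up to positive scaling, obstructions correspond to the nonzero bounded solutions of $\dot\lambda=-A^\top\lambda$ with $\Gamma=0$ a.e.*

*Proof.* See Appendix A.

### B. Balance laws

For an obstruction, put $n=R^\top c$, $\sigma=c\cdot z_B$, $\pi=R^\top\Pi$ and

$$
H=\tfrac14T_{\max}\sum_i\varphi_i^+,\qquad E=\pi\cdot\omega-\mu\cdot(\omega\times J\omega).
$$

**Lemma 2.** *Every obstruction has the following properties.*

*(a) $H=T\sigma+\mu\cdot\tau$ a.e., and $H\ge\max\{0,\ T_{\max}\sigma,\ \tfrac12T_{\max}(\sigma+|\mu|_b)\}$.*

*(b) $H+E$ is constant.*

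*(c) $\langle T\rangle\ge g$, $\ \langle T\sigma\rangle=g\,c\cdot z_G$, $\ \langle\mu\cdot\tau\rangle=\langle E\rangle$, and*

$$
\langle T|e_3\times n|^2\rangle\le\langle|\Pi||\omega|\rangle,\qquad
\langle|\Pi|^2\rangle\le\Lambda\big\langle|\mu|_b\,(|\Pi||\omega|+T)\big\rangle . \tag{10}
$$

*(d) If all $u_i>0$ a.e. on an interval of positive length, then $c\ne0$, and on that interval all $\varphi_i\ge0$ and $|\mu|_b\le\sigma$.*

*Proof.* See Appendix B.

Part (d) confines $\mu$ while no rotor is switched off. By (7), a confined $\mu$ cannot balance a large $\Pi$. By (9), however, $\Pi$ varies as much as $s_{\rm h}$ does. This conflict drives Theorems 3 and 4.

## V. MPC FORMULATION

### A. Inter-sample constraint satisfaction

A constant correction added to a saturating reference input may violate the limits between samples. With $t_k=t_0+kh$, we instead apply

$$
u(t)=(1-\theta_k)\bar u(t)+w_k,\qquad t\in[t_k,t_{k+1}), \tag{11}
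$$

where $\nu_k=(w_k,\theta_k)$ lies in the fixed polytope

$$
\mathcal K=\{(w,\theta):\ 0\le\theta\le1,\ w\in\theta U\}.
$$

Then $u(t)$ is a convex combination of $\bar u(t)$ and a point of $U$, so $u(t)\in U$ at all times. Convex combinations also underlie the inter-sample argument of [5].

Since $u-\bar u=w_k-\theta_k\bar u$ is linear in $\nu_k$, exact discretization of the linear part of (6) gives $e_{k+1}=A_ke_k+B_k\nu_k$. For $Q,W\succ0$, the MPC solves the quadratic program

$$
\begin{aligned}
V_k(e)=\min\ &\sum_{i=0}^{N-1}\big(e_{i|k}^\top Qe_{i|k}+\nu_{i|k}^\top W\nu_{i|k}\big)\\
\text{s.t. }\ &e_{0|k}=e,\quad e_{i+1|k}=A_{k+i}e_{i|k}+B_{k+i}\nu_{i|k},\quad \nu_{i|k}\in\mathcal K
\end{aligned}\tag{12}
$$

at $e=e(t_k)$, and uses the first optimal input in (11). The problem is always feasible.

### B. Stability analysis

**Theorem 1.** *For a bounded reference and any $Q,W\succ0$, the following are equivalent.*

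*(i) The reference is trackable.*

*(ii) No limit of the reference carries an obstruction.*

*(iii) For every sufficiently small $h$ and every sufficiently large $N$, depending on $h$, the nonlinear system (1) under (11)–(12) satisfies (5) for some $\rho_0,C,\alpha>0$.*

*In case (iii), a sufficiently small disturbance $\zeta(t)$ added to $(\dot v,J\dot\omega)$ adds at most $C\sup|\zeta|$ to the bound (5).*

*Proof.* See Appendix C.

Large initial errors can be removed by a preliminary open-loop maneuver.

**Proposition 1.** *Let $D\succ0$ and let the reference be bounded. For every bounded set of states and every $\rho>0$ there is $t_*$ such that each state in the set, at any time $t_0$, can be steered with inputs in $U$ to $|e(t_0+t_*)|\le\rho$.*

*Proof.* See Appendix D.

## VI. TRACKABLE REFERENCES

### A. Slowly rotating references

The first result makes no assumption on the rotor thrusts, the speed, or the size of the flight region.

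**Theorem 2.** *Every bounded reference with*

$$
\sup_t|\bar\omega(t)|\le\frac{r(1-r)}{15}\sqrt{\frac{T_{\max}}{\Lambda}} \tag{13}
$$

*is trackable.*

*Proof.* See Appendix E.

### B. Explicit tests for periodic references

Let $\Omega_2=\langle|\bar\omega|^2\rangle^{1/2}$ and $V_2=\langle|\bar v_{\rm h}|^2\rangle^{1/2}$. All three tests below allow rotors to stay at their upper limit permanently.

**Theorem 3.** *A periodic reference is trackable if one of the following holds.*

*(a) On some interval $I=[t_*-\delta,t_*+\delta]$, all $\bar u_i>0$ a.e. and*

$$
\Big|\int_I(\delta-|t-t_*|)\,\bar f_{\rm h}\,dt\Big|>\Lambda\,\max_I|z_G\cdot\bar z_B|\,\Big(4+\int_I|\bar\omega|\,dt\Big). \tag{14}
$$

*(b) All $\bar u_i>0$ a.e., and $V_2>\Lambda\Omega_2+\sqrt{\Lambda g}$.*

*(c) All $\bar u_i>0$ a.e., and $\tfrac{11}2\Lambda\Omega_2^2+5\Omega_2\sqrt{\Lambda g}<T_{\max}-g$.*

*Proof.* See Appendix F.

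Test (a) needs only one sustained banked segment per period. Outside that segment, the rotors may switch between both limits in any way.

### C. Time-optimal laps

Fix distinct gates $q_1,\dots,q_m\in\mathbb R^3$, an inertia $J_0$ and a number $\Omega_0>0$. For $\varepsilon>0$, consider the vehicle with $J=\varepsilon^2J_0$ and all other parameters unchanged. A *lap* is a periodic reference that passes through the gates in order during one period and satisfies $|\bar\omega|\le\Omega_0/\varepsilon$. Let $\mathcal T_\varepsilon$ be the infimum of the periods of all laps.

The next theorem is the main result.

**Theorem 4.** *Let $D=dI$ with $d\ge0$, and suppose that the gates are not all on one vertical line. There are $\varepsilon_0,\eta>0$ such that, for $0<\varepsilon\le\varepsilon_0$, we have $\mathcal T_\varepsilon<\infty$ and every lap of period at most $(1+\eta)\mathcal T_\varepsilon$ is trackable. In particular, every time-optimal lap is trackable.*

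*Proof.* See Appendix G.

**Remark 1.** Nothing is assumed about switching structure, singular arcs or uniqueness of the optimum. The constant $\Omega_0$ is arbitrary, so the theorem covers rates far above (13). The rate limit restricts the reference only.

**Remark 2.** For $d=0$, rescaling time by $\varepsilon$ and length by $\varepsilon^2$ gives an equivalent statement. For a fixed vehicle and a fixed rate limit, the time-optimal laps are trackable on every sufficiently enlarged copy of the track.

### D. An untrackable reference

Boundedness alone does not imply trackability.

**Proposition 2.** *Let $J=\operatorname{diag}(J_1,J_1,J_3)$ with $J_1\ne J_3$, and let*

$$
\Omega_p^2\ge\frac{T_{\max}\sqrt{\beta_1^2+\beta_2^2}}{|J_3-J_1|\,r\sqrt{1-r^2}}. \tag{15}
$$

*There is an untrackable bounded reference on which all four rotors are at their maximum, $\bar z_B$ precesses about the vertical at rate $\Omega_p>0$, and $|\bar\omega|\le\Omega_p\max(1,J_1/J_3)$.*

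*Proof.* See Appendix H.

For $J=\varepsilon^2J_0$, the rates in (13) and (15) are both proportional to $1/\varepsilon$. For these vehicles, Theorem 2 therefore has the optimal order in the inertia.

## VII. NUMERICAL CASE STUDY

We evaluate the bounds for the Race Quad of [1]; no simulation is involved. It has mass 0.8 kg, arm length 0.15 m, torque constant 0.01 m, $J=\operatorname{diag}(1,1,1.7)$ g m², $d=0.4$ s⁻¹, and at most 8 N per rotor. In SI units, $T_{\max}=40$, $\beta_1=\beta_2\approx0.0849$, $\beta_3=0.008$ and $\Lambda\approx0.2144$.

| Result | References | Condition | Trackable |
|---|---|---|---|
| Theorem 2 | all bounded ones | body rate at most 0.16 rad/s | yes |
| Theorem 3(c) | periodic, no rotor off | $\Omega_2\le2.8$ rad/s | yes |
| Theorem 3(b) | periodic, no rotor off | $\Omega_2\le15$ rad/s, $V_2\ge4.7$ m/s | yes |
| Proposition 2 | wobbling hover | $\Omega_p\ge170$ rad/s | no |

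For test (a), consider the level circles with $\bar R(t)=\exp(\Omega tS(z_G))R_0$ and $0<\Omega\le15$ rad/s. Their rotor thrusts are constant. Choose the tilt $\vartheta$ so that $\bar T\cos\vartheta=g$ and the largest rotor thrust equals its limit.

The required torque has no yaw component and has norm at most 0.079 N m. Hence no rotor is off, $\bar T\ge38.6$, $\cos\vartheta\le0.255$ and $|\bar f_{\rm h}|\ge37.3$. With $\delta=\pi/\Omega$, the left side of (14) is $4|\bar f_{\rm h}|/\Omega^2\ge0.66$. The right side is $\Lambda(4+2\pi)\cos\vartheta\le0.57$. All these permanently saturated circles are thus trackable.

## VIII. CONCLUSIONS AND FUTURE WORK

Under individual rotor limits, an actuator margin is not necessary for local exponential tracking. It can be dropped for slowly rotating bounded references, for periodic references that pass the tests of Theorem 3, and for time-optimal laps under the assumptions of Theorem 4.

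The constant in Theorem 2 is conservative, and $\varepsilon_0$ in Theorem 4 is not explicit. We have not estimated the region of attraction or the tolerable disturbance size, so a margin may remain useful in practice. Such estimates, the exact critical body rate, and the effects of motor dynamics and aerodynamic torques are left open.

## APPENDIX A: PROOF OF LEMMA 1

With $\delta$ denoting deviations from the reference, the linear part of (6) is

$$
\begin{aligned}
\delta\dot p&=\delta v,& \delta\dot v&=-D\delta v-z_B\,\delta T-TR(\xi\times e_3),\\
\dot\xi&=\delta\omega-\omega\times\xi,& J\delta\dot\omega&=\delta\tau-\delta\omega\times J\omega-\omega\times J\delta\omega .
\end{aligned}
$$

Write $\lambda=(\lambda_p,\lambda_v,\pi,\mu)$. Then $\dot\lambda_p=0$ and $\dot\lambda_v=D\lambda_v-\lambda_p$. Since $D\succeq0$, boundedness forces $\lambda_v$ to be a constant $-c$, with $\lambda_p=-Dc$. With $n=R^\top c$, the remaining equations are

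$$
\dot\pi=\pi\times\omega-Te_3\times n,\qquad J\dot\mu=-\pi+J\omega\times\mu+J(\mu\times\omega). \tag{16}
$$

The identity $Ja\times b+a\times Jb=(\operatorname{tr}(J)I-J)(a\times b)$ shows that (16) is equivalent to (7) for $\Pi=R\pi$.

By (3), the bounded function $\Pi+c\times s$ has the constant derivative $g\,c\times z_G$. Hence $c$ is vertical, and we scale it to norm zero or one. Finally, $\lambda^\top B\,\delta u=\sum_i\varphi_i\,\delta u_i$, so $\Gamma=0$ is equivalent to (8). Reversing these steps gives the converse. ∎

## APPENDIX B: PROOF OF LEMMA 2

(a) By (8), $H=\sum_i\varphi_iu_i=T\sigma+\mu\cdot\tau$. We have $\sum_i\varphi_i=4\sigma$, and the six sums $\varphi_i+\varphi_j$ with $i<j$ equal $2\sigma\pm2\beta_k\mu_k$. Each of these sums is at most $\sum_i\varphi_i^+$, which proves the bounds.

(b) Since $\dot\varphi_i=0$ a.e. on $\{\varphi_i=0\}$, we have $\dot H=T\dot\sigma+\dot\mu\cdot\tau$ a.e. From $\dot n=n\times\omega$ we get $\dot\sigma=\omega\cdot(e_3\times n)$. Equations (1) and (16) give

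$$
\dot E=\dot\pi\cdot\omega-\dot\mu\cdot(J\dot\omega+\omega\times J\omega)=-T\dot\sigma-\dot\mu\cdot\tau .
$$

(c) Since $s$ is bounded, $\langle f\rangle=gz_G$. This proves the first two claims. Put $Y=RJ\mu$. Differentiation gives

$$
\begin{aligned}
\tfrac d{dt}(\mu\cdot J\omega)&=\mu\cdot\tau-E,\\
\tfrac d{dt}\big(\pi\cdot(e_3\times n)\big)&=\pi\cdot\big(n\times(e_3\times\omega)\big)-T|e_3\times n|^2,\\
\tfrac d{dt}(Y\cdot\Pi)&=-|\Pi|^2+\Pi\cdot R\hat J(\omega\times\mu)+Y\cdot(c\times f),
\end{aligned}
$$

where the second line uses the Jacobi identity. Take means and apply (4).

(d) By (8) and continuity, all $\varphi_i\ge0$ on the interval. The pair sums in (a) then give $|\mu|_b\le\sigma$. If $c=0$, then $\mu$ vanishes on the interval, and so does $\Pi$ by (7). Uniqueness for (7) makes the triple zero, which is excluded. ∎

## APPENDIX C: PROOF OF THEOREM 1

Clearly (iii) implies (i). Let $a\ge\sup_t\|A(t)\|$.

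*Step 1: (i) implies (ii).* Suppose that the limit along shifts $t_j$ carries an obstruction. Let $\lambda_*$ be the costate from Lemma 1, scaled so that $|\lambda_*(0)|=1$, and let $M=\sup|\lambda_*|$. Let $\lambda_j$ solve the adjoint equation along the reference with $\lambda_j(t_j)=\lambda_*(0)$.

For fixed $L$, we have $\lambda_j(t_j+\cdot)\to\lambda_*$ uniformly on $[0,L]$ and $\int_{t_j}^{t_j+L}\Gamma(t,\lambda_j)\,dt\to0$. Start from $e(t_j)=-\rho\lambda_*(0)$ with an input satisfying (5). By (6),

$$
\lambda_j^\top e\big|_{t_j+L}\le-\rho+C'M\rho^2+o(1)\qquad(j\to\infty),
$$

where $C'$ is independent of $L$ and $\rho$. By (5), the left side is at least $-CM\rho\exp(-\alpha L)-o(1)$. This is impossible for large $L$ and small $\rho$.

*Step 2: (ii) gives a finite-window inequality.* We claim that there are $L,K>0$ such that, for all $t\ge0$ and all adjoint solutions,

$$
|\lambda(t)|\le\tfrac12|\lambda(t+L)|+K\int_t^{t+L}\Gamma\,dt'. \tag{17}
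$$

Otherwise there are $t_j,\lambda_j$ with $|\lambda_j(t_j)|=1$, $|\lambda_j(t_j+j)|<2$ and $\int_{t_j}^{t_j+j}\Gamma<1/j$. Let $M_j$ be the maximum of $|\lambda_j|$ on this window.

If $M_j$ has a bounded subsequence, pass to it and set $t_j'=t_j$. Otherwise let $t'_j$ attain the maximum. Then $t_j+j-t'_j\to\infty$, because $M_j\le2\exp(a(t_j+j-t'_j))$.

In both cases, $\lambda_j(t'_j+\cdot)/|\lambda_j(t'_j)|$ is uniformly bounded on intervals whose lengths tend to infinity, and its integral of $\Gamma$ there tends to zero. A subsequence converges to a nonzero bounded costate with $\Gamma=0$ a.e. along a limit of the reference. By Lemma 1, this contradicts (ii).

*Step 3: a cost bound.* Let $\Phi$ be the transition matrix of $A$ over $[t_k,t_k+L]$. Let $\mathcal R$ be the set reachable from zero in this window by the linearization, using (11) on the complete sampling intervals and no correction on the remainder. It is compact and convex. Denote its support function by $h_{\mathcal R}$.

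On each sampling interval, choose $\theta=1$ and let $w\in U$ maximize $\lambda^\top Bw$ at the left endpoint. Since $\lambda^\top B$ is Lipschitz,

$$
h_{\mathcal R}(\lambda(t_k+L))\ge\int_{t_k}^{t_k+L}\Gamma\,dt-C_Lh|\lambda(t_k)|,
$$

with $C_L$ independent of $t_k$ and of $h\le L$. Take $h$ so small that $KC_Lh\le\frac14$ and $\exp(ah)\le\frac98$. Then (17) gives

$$
|\Phi^\top y|\le\tfrac23|y|+\tfrac43K\,h_{\mathcal R}(y)\quad\text{for all }y,
$$

that is, $\Phi\mathbb B\subset\frac23\mathbb B+\frac43K\mathcal R$.

Thus any $e$ is steered to norm at most $\frac23|e|$ at time $t_k+L$ by inputs in $\frac43K|e|\,\mathcal K$. These inputs are admissible if $|e|\le\rho_1:=3/(4K)$, since $\mathcal K$ is convex and contains zero. At the first sampling instant from $t_k+L$ on, the norm is at most $\frac34|e|$. Repeating the construction gives an infinite admissible sequence of cost at most $\gamma|e|^2$, with $\gamma$ independent of $t_k$. Hence, with $q$ the smallest eigenvalue of $Q$, for every $N$,

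$$
q|e|^2\le V_k(e)\le\gamma|e|^2\qquad(|e|\le\rho_1).
$$

*Step 4: (iii) holds.* Let $N\ge1+2\gamma^2/q^2$ and $\gamma|e|^2\le q\rho_1^2$. Some optimal predicted state $e_{i|k}$ with $1\le i\le N-1$ satisfies

$$
|e_{i|k}|^2\le\frac{\gamma|e|^2}{q(N-1)}\le\rho_1^2 .
$$

Follow the optimal plan up to that state and continue with the sequence from Step 3. This gives

$$
V_{k+1}(e_{1|k})\le V_k(e)-q|e|^2+\frac{\gamma^2|e|^2}{q(N-1)}\le\Big(1-\frac q{2\gamma}\Big)V_k(e).
$$

The function $\sqrt{V_k}$ is Lipschitz uniformly in $k$, since it minimizes a norm of a linear function of $e$ and the inputs over a fixed input set. Also $|\nu_{0|k}|=O(|e|)$. By (6) and Grönwall's inequality, the true successor differs from $e_{1|k}$ by $O(|e|^2+\sup|\zeta|)$. Therefore

$$
\sqrt{V_{k+1}(e(t_{k+1}))}\le\sqrt{1-\tfrac q{2\gamma}}\,\sqrt{V_k(e(t_k))}+O\big(|e(t_k)|^2+\sup|\zeta|\big).
$$

For small errors, the quadratic term is absorbed by the contraction. Induction proves (5) and the disturbance bound at the samples. Grönwall's inequality and (11) extend them to all times. ∎

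## APPENDIX D: PROOF OF PROPOSITION 1

By (3), the variables $(s,R,\omega)$ form a closed subsystem. The hover input is interior to $U$, so all small torques are available with $T=g$. A small torque opposite to $J\omega$ stops the rotation in finite time. A slow rotation about a fixed axis then brings the attitude to rest at $R=I$.

The linearization of the subsystem at $(s,I,0)$ is controllable and does not depend on $s$. Hence $s$ can be displaced, from rest to rest in unit time, by any vector in a fixed small ball. Repetition steers any state of the subsystem to $(0,I,0)$.

The subsystem is invariant under $(t,s,\omega)\mapsto(-t,-s,-\omega)$, so any state can also be reached from $(0,I,0)$. The durations are bounded on bounded sets and can be extended by hovering. We can therefore match $(\bar s,\bar R,\bar\omega)$ exactly at a time $t_0+t_1$, with $t_1$ uniform.

Apply $\bar u$ from then on. The three variables remain matched, $v-\bar v$ decays like $\exp(-Dt)$, and $p-\bar p=-D^{-1}(v-\bar v)$. ∎

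## APPENDIX E: PROOF OF THEOREM 2

Suppose that a limit of the reference carries an obstruction. Put

$$
\Omega=\sup|\omega|,\qquad \varrho=\Omega\sqrt{\Lambda/T_{\max}},\qquad M=\sup|\mu|_b,\qquad P=\sup|\Pi| .
$$

By (13), $\varrho\le r(1-r)/15\le1/60$.

Integrate the second equation of (7) over $[t,t+\delta]$. Using (4) and $|\dot\Pi|\le T_{\max}|c|$, we get

$$
\delta|\Pi(t)|\le2\Lambda M+\delta\Lambda M\Omega+\tfrac12T_{\max}|c|\delta^2 .
$$

Optimizing over $\delta$ gives $P\le\Lambda M\Omega+2\sqrt{\Lambda MT_{\max}|c|}$. Hence

$$
\kappa:=\frac{P\Omega+\frac12\Lambda M\Omega^2}{T_{\max}}\le\tfrac32M\varrho^2+2\varrho\sqrt{M|c|},\qquad |E|\le T_{\max}\kappa . \tag{18}
$$

By Lemma 2, $\langle H\rangle=g\,c\cdot z_G+\langle E\rangle$ and

$$
H(t)=\langle H\rangle+\langle E\rangle-E(t)\le g\,c\cdot z_G+3T_{\max}\kappa . \tag{19}
$$

Lemma 2(a) now yields $M\le3|c|+6\kappa$.

If $c=0$, then $M\le9M\varrho^2$. So $M=0$ and $P=0$, which is excluded.

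If $|c|=1$, then $M\le3+M/400+\sqrt M/5$, which forces $M\le4$. By (18),

$$
\kappa\le4.1\,\varrho<\tfrac27\,r(1-r). \tag{20}
$$

For $c=-z_G$, we have $0\le\langle H\rangle\le-g+T_{\max}\kappa$. Thus $\kappa\ge r$, contrary to (20).

For $c=z_G$, Lemma 2(a) and (19) give $\sigma\le r+3\kappa<1$. By Lemma 2(c),

$$
T_{\max}\kappa\ge\langle T(1-\sigma^2)\rangle\ge(1-r-3\kappa)\langle T(1+\sigma)\rangle\ge2g(1-r-3\kappa).
$$

Thus $\kappa\ge2r(1-r)/(1+6r)$, again contrary to (20). Theorem 1 completes the proof. ∎

## APPENDIX F: PROOF OF THEOREM 3

If the reference is not trackable, a shift of it carries an obstruction. After discarding an initial interval, we may take that shift to be a multiple of the period. In all three cases Lemma 2(d) gives $|c|=1$.

(a) On $I$ we have $|\mu|_b\le\sigma\le\max_I|z_G\cdot z_B|$. With $Y=RJ\mu$, (7) gives

$$
Y(t_*+\delta)-2Y(t_*)+Y(t_*-\delta)=-\int_I(\delta-|t-t_*|)\,c\times f\,dt+\int_I\operatorname{sgn}(t-t_*)\,R\hat J(\omega\times\mu)\,dt .
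$$

Since $c=\pm z_G$, the first integral has the norm on the left of (14). The bounds (4) then contradict (14).

(b) Now $|\mu|_b\le\sigma\le1$ at all times. Hence $\langle T\sigma\rangle\ge0$, so $c=z_G$ and $\langle T\sigma\rangle=g$. With $P_2=\langle|\Pi|^2\rangle^{1/2}$, (10) gives $P_2^2\le\Lambda\Omega_2P_2+\Lambda g$, and therefore

$$
P_2\le\Lambda\Omega_2+\sqrt{\Lambda g}. \tag{21}
$$

By (9), $P_2^2\ge\langle|s_{\rm h}-\langle s_{\rm h}\rangle|^2\rangle$. This variance is at least $V_2^2$, because $\langle v\rangle=0$ and $\langle v_kp_k\rangle=0$ for each coordinate. This contradicts (b).

(c) The facts used in (b), including (21), still hold. On $\{\sigma=0\}$ we have $\mu=0$. By (16), a.e. on this set $\pi=0$, hence $\dot\pi=0$, hence $Te_3\times n=0$. But there $T>0$ and $|e_3\times n|=1$, so the set is null.

Where $\sigma>0$, some $\varphi_i$ is positive. Thus $T\ge T_{\max}/4$ a.e. Also $H=T_{\max}\sigma$, so $(T_{\max}-T)\sigma=\mu\cdot\tau$. By Lemma 2(c) and (4),

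$$
\begin{aligned}
T_{\max}-g&=\langle(T_{\max}-T)\sigma\rangle+T_{\max}\langle1-\sigma\rangle\\
&\le\langle E\rangle+4\langle T(1-\sigma^2)\rangle\le5P_2\Omega_2+\tfrac12\Lambda\Omega_2^2 .
\end{aligned}
$$

Together with (21), this contradicts (c). ∎

## APPENDIX G: PROOF OF THEOREM 4

A *point-mass lap* is a periodic solution of $\ddot p=gz_G-f-d\dot p$, with $|f|\le T_{\max}$, that passes through the gates in order. Every quadcopter lap defines one.

Let $\mathcal T_0$ be the infimum of their periods. It is finite, since any smooth closed curve can be flown slowly. Each velocity component vanishes somewhere in a period $\mathcal T$, so it is bounded by $(g+T_{\max})\mathcal T$. As the gates are distinct, $\mathcal T_0>0$.

*Step 1: $\limsup_{\varepsilon\to0}\mathcal T_\varepsilon\le\mathcal T_0$.* Take a point-mass lap and $a>1$. The slower curve $p(t/a)$ requires the thrust

$$
a^{-2}f+(1-a^{-2})\Big(gz_G-\frac{d\dot p}{a+1}\Big), \tag{22}
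$$

evaluated at $t/a$. If $d>0$, periodicity shows that $gz_G-d\dot p$ is an exponentially weighted average of past values of $f$. Hence $|gz_G-d\dot p|\le T_{\max}$, and this is also true for $d=0$. The last bracket in (22) therefore has norm at most $(ag+T_{\max})/(a+1)<T_{\max}$. So the slower lap has a uniform thrust margin.

Mollify this lap, and restore the gate passages by a small smooth periodic correction. The margin persists. A further small perturbation, vanishing at the passage times, makes $f$ nowhere zero. Indeed, finitely many such perturbations suffice to move $f(t)$ in every direction at every $t$, so Sard's theorem applies to the curve $f$ in $\mathbb R^3$.

Choose a smooth periodic attitude $R$ with $Re_3=f/|f|$, and set $T=|f|\in(0,T_{\max})$. The required torque is $O(\varepsilon^2)$, so $u_i=T/4+O(\varepsilon^2)$. For small $\varepsilon$, both (2) and the rate limit hold. Letting $a\to1$ and taking the infimum over point-mass laps proves the claim.

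*Step 2: nearly optimal laps have nearly full throttle.* Suppose the theorem is false. Then there are $\varepsilon_j\to0$ and untrackable laps of period at most $(1+1/j)\mathcal T_{\varepsilon_j}$. Start each at $q_1$. Along a subsequence, the periods and passage times converge, $p_j\to p_*$ locally in $C^1$, and $f_j\to f_*$ weakly-$*$. By Step 1, $p_*$ is a point-mass lap of period $\mathcal T_0$.

We have $|f_*|=T_{\max}$ a.e., by the usual argument for linear time-optimal problems [13]. Suppose instead that $|f_*|$ has a uniform margin on a set of positive measure between two consecutive gates. The point mass is controllable with inputs supported on that set, by analyticity. The final position and velocity of this leg are then interior to the reachable set. Reachable sets are convex, compact and continuous in time, so the same final state can be reached earlier. This contradicts the definition of $\mathcal T_0$.

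Weak lower semicontinuity of the norm now gives

$$
\int_0^{\mathcal T_0+1}(T_{\max}-T_j)\,dt\to0. \tag{23}
$$

*Step 3: high throttle bounds the costate.* Call $t$ *good* if the mean of $T$ over $[t,t+\varepsilon]$ is at least $\frac78T_{\max}$. We claim that there is $K$, independent of $\varepsilon$ and of the lap, such that every obstruction satisfies

$$
|\Pi(t)|+\varepsilon|\mu(t)|\le K\varepsilon|c|\qquad\text{at good times.} \tag{24}
$$

Replace time by $t/\varepsilon$, $\omega$ by $\varepsilon\omega$, and $\Pi$ by $\Pi/\varepsilon$. The attitude equations and (7)–(8) become those for $\varepsilon=1$, with $|\omega|\le\Omega_0$. We may thus work on $[0,1]$.

If (24) fails, positive scaling gives solutions of (7)–(8) with $|\Pi(0)|+|\mu(0)|=1$ and $c\to0$. Along a subsequence, the attitudes, rates and costates converge uniformly, and the inputs converge weakly-$*$. The limit is a nonzero solution of (7)–(8) with $c=0$ and mean thrust at least $\frac78T_{\max}$.

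For $c=0$, the $\varphi_i$ sum to zero. Whenever $\mu\ne0$, one of them is negative, so a rotor is off and $T\le\frac34T_{\max}$. Hence $\mu$ vanishes on a set of positive measure. At almost every point of that set, $\mu=\dot\mu=0$, and thus $\Pi=0$ by (7). Uniqueness makes the solution zero. This contradiction proves (24).

*Step 4: conclusion.* By Theorem 1 and periodicity, the $j$th lap carries an obstruction. By (23) and Markov's inequality, the times in $[0,\mathcal T_0]$ that are not good have measure tending to zero. For large $j$ there is a good time, so (24) excludes $c=0$.

By (9) and (24), the values of $(s_j)_{\rm h}$ at any two good times differ by at most $2K\varepsilon_j$. The good times become dense in $[0,\mathcal T_0]$, and $s_j$ converges uniformly there. Therefore $(\dot p_*+dp_*)_{\rm h}$ is constant. Since $p_*$ is periodic, $(p_*)_{\rm h}$ is constant. All gates then lie on one vertical line, contrary to the assumption. ∎

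## APPENDIX H: PROOF OF PROPOSITION 2

Choose $R_0$ with $z_G\cdot R_0e_3=r$. Put $\Omega_s=\Omega_pr(1-J_1/J_3)$ and

$$
R(t)=\exp(\Omega_ptS(z_G))\,R_0\,\exp(-\Omega_stS(e_3)).
$$

With $n=R^\top z_G$, we have $\omega=\Omega_pn-\Omega_se_3$ and $J\omega=J_1\Omega_pn$. This gives the bound on $|\omega|$. It also shows that $RJ\omega$ is constant, so $\tau=0$.

Set all $u_i=T_{\max}/4$. The vertical thrust equals $g$, and the horizontal thrust rotates uniformly. The translational equations therefore have a periodic solution, and we obtain a bounded reference.

Define

$$
c=z_G,\qquad \Pi=\frac{T_{\max}}{\Omega_p}z_B,\qquad \mu=a\,e_3\times n,\qquad a=\frac{T_{\max}}{\Omega_p^2(J_1-J_3)(1-r^2)} .
$$

Since $\dot z_B=\Omega_pz_G\times z_B$, we have $\dot\Pi=c\times f$. With $n_\perp=n-re_3$,

$$
\begin{aligned}
R^\top\tfrac d{dt}(RJ\mu)&=a\Omega_p\big(J_1(1-r^2)e_3-J_1r\,n_\perp\big),\\
\hat J(\omega\times\mu)&=a\Omega_p\big((2J_1-J_3)(1-r^2)e_3-J_1r\,n_\perp\big).
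\end{aligned}
$$

The second line minus the first equals $R^\top\Pi$, so (7) holds. Finally, (15) gives

$$
\varphi_i\ge r-|a|\sqrt{(\beta_1^2+\beta_2^2)(1-r^2)}\ge0,
$$

so (8) holds. The triple is an obstruction, and Theorem 1 applies. ∎
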